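\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Linear Codes Achieve Exactly the Timesharing Limit of $q$-ary Symmetric and Binary-Input Gaussian Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rates that linear codes can achieve on two standard families of degraded broadcast channels: $q$-ary symmetric channels, with codes linear over $\F_q$, and Gaussian channels with binary antipodal input, with codes linear over $\F_2$. For independent uniform messages and any number of receivers, these rates are exactly those of timesharing, and a strong converse holds. In particular, no linear code improves on timesharing on the binary symmetric broadcast channel, as a replica calculation had found for one ensemble of low-density parity-check codes. The proof rests on a new inequality: on these channels, the mutual information of every linear code is a concave function of the channel capacity. The conclusion depends on the channel. For one binary erasure receiver and one binary symmetric receiver we find exactly when linear codes beat timesharing, and we give a degraded pair of binary-input symmetric channels on which they do.
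\end{abstract}

\section{Introduction}

Almost all error-correcting codes in use are linear. On a symmetric channel with one receiver this restriction costs nothing, since linear codes attain Shannon's limit~\cite{Gallager}. Much less is known about its cost when one transmission has to serve several receivers.

The basic model of that situation is the broadcast channel. The sender can always give each receiver its own segment of the codeword, a method called timesharing. Cover showed that superposing the messages can do strictly better~\cite{Cover}. His random codes are not linear, and neither are the encoders of the polar codes that later attained his limit~\cite{GAG}. Kasami et al.\ studied direct sums of two component codes~\cite{KLWY}, and Bassalygo and Pinsker showed that no rate is lost on the binary symmetric broadcast channel when just one component is linear~\cite{BP}. Nakamura, Morelos-Zaragoza, Saad and Kabashima asked whether a linear combination of linear codes can reach Cover's limit~\cite{NMSK}. They applied the replica method to low-density parity-check (LDPC) codes with a block triangular check matrix, and obtained the timesharing limit when the connectivities tend to infinity. Their calculation leaves open whether another linear construction could do better.

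Here we settle the question for all linear codes. We prove that, for independent uniform messages on $q$-ary symmetric or binary-input Gaussian channels, the capacity region of linear codes is the timesharing region. The result covers any number of receivers, any decoders and, in the Gaussian case, any allocation of power. It follows from a property of a single code: on these channels, the mutual information of a linear code is concave in the capacity. Mrs.\ Gerber's lemma~\cite{WZ} says that the biased bits of Cover's construction have the opposite curvature.

The closest earlier inequality that we know is due to Erez, Ordentlich and Shamai~\cite{EOS}, who sharpened a bound of Samorodnitsky~\cite{Sam} for linear codes. They compare the fraction of capacity that a code uses on a binary symmetric channel with the fraction that it uses on an erasure channel. The broadcast problem needs a comparison, without loss, between two binary symmetric channels. Timesharing or truncation has recently been proved optimal among linear maps in two other problems, lossy compression~\cite{Wu} and testing between correlations of opposite sign~\cite{CGT}. Those results concern different quantities, and we do not use their methods. Our main tool is the tensorization of entropy contraction, which goes back to Ahlswede and G\'acs~\cite{AG}.

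Section 2 describes the channels, and section 3 the codes. In section 4 we prove the concavity property by following the free energy of the decoding problem as the noise grows. Section 5 derives the capacity region, extends the bound to nearly linear codes, and exhibits other channels on which linear codes do beat timesharing. Section 6 concludes.

\section{Broadcast channel}

A sender encodes independent, uniformly distributed messages $m_1,\dots,m_K$ into a word $X\in\F_q^N$. Message $m_k$ takes $e^{NR_k}$ values; logarithms are natural throughout. Receiver $k$ observes the output $Y^{(k)}$ of a memoryless channel and estimates $m_k$. The \emph{capacity region} of a class of codes is the closure of the set of rate vectors that it achieves with error probabilities tending to zero.

We consider two families of channels, each with a quality parameter $s$.
\begin{itemize}
\item[(S)] \emph{The $q$-ary symmetric channel}, with $q$ a prime power and $0\le s\le1$. The output is $Y_j=X_j+\xi_j$, where the $\xi_j$ are independent with law
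\[
P_s=s\,\delta_0+(1-s)U
\]
and $U$ is uniform on $\F_q$. The capacity is $c(s)=\ln q-H(P_s)$.
\item[(G)] \emph{The binary-input Gaussian channel}, with $q=2$ and $s\ge0$. The output is $Y_j=\sqrt{w_js}\,(-1)^{X_j}+\xi_j$, where the $\xi_j$ are independent standard Gaussians. The powers $w_j>0$ are fixed with the code and satisfy $\sum_jw_j\le N$. We write $c(s)$ for the capacity at unit power.
\end{itemize}
In case (S) we put $w_j=1$. We speak of \emph{equal powers} whenever all $w_j=1$. For $q=2$, channel (S) is the binary symmetric channel (BSC) with flip probability $(1-s)/2$. We call $s$ its \emph{correlation} and write its capacity as
\[
C(s)=\int_0^s\artanh\theta\,d\theta\ \ge\ s^2/2 .
\]

Until section 5.3, all receivers have channels from the same family, with parameters $s_1\ge\dots\ge s_K>0$. With equal powers, the \emph{timesharing region} consists of the nonnegative rate vectors with
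\begin{equation}
\sum_{k=1}^K\frac{R_k}{c(s_k)}\le1 .\label{eq:TS}
\end{equation}
If the powers in (G) may be chosen freely, it is the closure of the set of nonnegative rate vectors with
\begin{equation}
R_k\le\alpha_k\,c(\omega_ks_k),\qquad \sum_k\alpha_k\le1,\qquad\sum_k\alpha_k\omega_k\le1\label{eq:TSP}
\end{equation}
for some $\alpha_k,\omega_k\ge0$. Linear codes achieve these regions, by using a capacity-achieving linear code on each segment.

For two BSCs, unrestricted codes have Cover's capacity region~\cite{Cover,Wyner}, which is the union over $0\le\theta\le1$ of
\[
R_1\le C(s_1)-C(\theta s_1),\qquad R_2\le C(\theta s_2).
\]
It is strictly larger than (\ref{eq:TS}) whenever $s_1>s_2$.

\section{Linearly combined codes}

We call a code \emph{linearly combined} if its encoder has the form
\begin{equation}
X=G_1m_1+\dots+G_{K-1}m_{K-1}+u(m_K).\label{eq:code}
\end{equation}
Here $m_1,\dots,m_{K-1}$ are uniform vectors over $\F_q$, the $G_k$ are arbitrary matrices over $\F_q$, and $u$ is an arbitrary map into $\F_q^N$. The code is \emph{linear} if $u$ is linear too. The codes of~\cite{NMSK} are linear codes with $q=K=2$.

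For a subspace $V\subseteq\F_q^N$, let $I_V(s)$ be the mutual information between a uniform element of $V$ and its output at parameter $s$. This function is continuous, and $I_V(0)=0$.

To see what has to be proved, take any two memoryless channels with capacities $c_1,c_2>0$, and any sequence of codes whose error probabilities tend to zero. Fano's inequality gives
\[
NR_1\le I(X;Y^{(1)}|m_2)+o(N),\qquad NR_2\le Nc_2-I(X;Y^{(2)}|m_2)+o(N).
\]
Therefore
\begin{equation}
\frac{R_1}{c_1}+\frac{R_2}{c_2}\le1+\frac1N\left[\frac{I(X;Y^{(1)}|m_2)}{c_1}-\frac{I(X;Y^{(2)}|m_2)}{c_2}\right]+o(1).\label{eq:fano}
\end{equation}
The codewords that share a value of $m_2$ form a \emph{cloud}. In a linearly combined code, every cloud is a coset of the column space $V$ of $G_1$. With equal powers, the bracket in (\ref{eq:fano}) is then $I_V(s_1)/c(s_1)-I_V(s_2)/c(s_2)$. Timesharing can be beaten only if some linear code uses a larger fraction of the capacity of the better channel than of the worse one.

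\section{Statistical mechanics}

We exclude this possibility by a statement about each position of the code.

\begin{theorem}\label{thm:mono}
Consider family (S), or family (G) with fixed powers. For every subspace $V\subseteq\F_q^N$, in the interior of the range of $s$,
\begin{equation}
\frac{d}{ds}I_V(s)=\sum_{j=1}^Ng^V_j(s)\,\frac{d}{ds}c(w_js),\label{eq:gexit}
\end{equation}
where the functions $g_j^V$ take values in $[0,1]$, do not decrease when $V$ is enlarged, and are nonincreasing in $s$. In particular, with equal powers, $I_V$ is a concave function of the capacity $c$.
\end{theorem}

The $g_j^V$ are the generalized extrinsic information transfer functions of M\'easson, Montanari, Richardson and Urbanke~\cite{MMRU}, and (\ref{eq:gexit}) is their area formula. The new assertion is the monotonicity in $s$. Channel degradation alone does not give it. As $s$ grows, the other outputs reveal more about $X_j$, but the kernel that converts this knowledge into $g_j^V$ changes too, and can act in the opposite direction.

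For a positive random variable $F$ we write $\Ent F=\E F\ln F-\E F\ln\E F$. If $F$ is a function of independent variables, and $\Ent_j$ is taken over the $j$th variable with the others fixed, then~\cite[chapter 4]{BLM}
\begin{equation}
\Ent F\le\sum_j\E\Ent_jF .\label{eq:sub}
\end{equation}

\subsection{Macroscopic analysis -- growth of the free energy}

We begin with family (S). Let $0<s<1$, write $P=P_s$, and set
\[
a=1+(q-1)s,\qquad b=1-s,\qquad L=\ln\frac ab,\qquad \mu=\frac{1/b-1/a}{L}.
\]
Thus $P(0)=a/q$, and $P(x)=b/q$ for $x\ne0$.

Let $J\in\F_q^N/V$ be the syndrome, that is, the class of the noise vector $\xi$, and let $f$ be its law. The positive number $f(J)$ is the partition function of the decoding problem with syndrome $J$, and $H(f)=-\E\ln f(J)$ is the quenched free energy. The output is uniform within its coset, so
\begin{equation}
I_V=\ln|V|+H(f)-NH(P).\label{eq:IV}
\end{equation}
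Multiplication by a nonzero scalar preserves both $V$ and the law of $\xi$. Hence
\begin{equation}
f(yJ)=f(J)\qquad(y\in\F_q,\ y\ne0).\label{eq:scal}
\end{equation}

Put $s=e^{-t}$. The noise can be generated by starting from zero and adding a uniform symbol to each position at rate one. If $e_j$ denotes the $j$th unit vector, or its class, then
\begin{equation}
\partial_tf(J)=\sum_j\frac1q\sum_{y\in\F_q}\bigl[f(J+ye_j)-f(J)\bigr].\label{eq:master}
\end{equation}
Define the relative entropy
\[
\Delta_j=D\bigl(f(\cdot-e_j)\,\|\,f\bigr),
\]
which is the mean free energy cost of shifting the $j$th noise symbol. By (\ref{eq:scal}), it is unchanged if $e_j$ is replaced by a nonzero multiple. Multiplying (\ref{eq:master}) by $-\ln f(J)$ and summing gives
\[
\frac{dH(f)}{dt}=\Bigl(1-\frac1q\Bigr)\sum_j\Delta_j .
\]
In the same way $dH(P)/dt=(1-1/q)\Delta_*$, where $\Delta_*=sL$. Together with (\ref{eq:IV}), this proves (\ref{eq:gexit}) with
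\[
g_j^V=1-\Delta_j/\Delta_* .
\]
We have $\Delta_j=\Delta_*$ for $V=\{0\}$, and data processing shows that $\Delta_j$ cannot increase when $V$ is enlarged. So $g_j^V$ lies in $[0,1]$ and is monotone in $V$. Differentiation gives
\begin{equation}
-\frac{d}{dt}\ln\Delta_*=1+\mu .\label{eq:rate}
\end{equation}
It therefore remains to prove, for each position $i$, that
\begin{equation}
-\frac{d\Delta_i}{dt}\ge(1+\mu)\Delta_i .\label{eq:goal}
\end{equation}

The law of the syndrome has no product structure, so we lift the problem to the noise vector, whose symbols are independent. Let
\[
F(\xi)=\frac{f(J-e_i)}{f(J)} .
\]
Then $\E F=1$ and $\Ent F=\Delta_i$. Both $f$ and its translate solve (\ref{eq:master}). Differentiating their relative entropy and summing by parts gives
\begin{equation}
-\frac{d\Delta_i}{dt}=\sum_j\calE_j,\qquad \calE_j=\E\,\frac1q\sum_yB\bigl(F(\xi),F(\xi+ye_j)\bigr),\label{eq:diss}
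\end{equation}
where $B(r,r')=r\ln(r/r')-r+r'$.

\subsection{Microscopic analysis -- a single noise symbol}

For a positive function $\phi$ on $\F_q$, take $\Ent\phi$ with respect to $P$ and put
\[
\calE(\phi)=\frac1q\sum_{x,y}P(x)\,B\bigl(\phi(x),\phi(y)\bigr).
\]
The term $\calE_j$ in (\ref{eq:diss}) is the average of $\calE$ applied to $F$ as a function of $\xi_j$ alone. We write $\E_U$ for the uniform average over $\F_q$.

\begin{lemma}\label{lem:one}
Let $\phi$ be a positive function on $\F_q$.
\begin{itemize}
\item[(a)] $\calE(\phi)\ge\Ent\phi$.
\item[(b)] If $Q=\phi P$ is a probability distribution, then
\[
\E_U\phi-1=\mu\bigl[\Ent\phi+H(Q)-H(P)\bigr].
\]
\item[(c)] If $\mu>1$, then $\calE(\phi)\ge(1+\mu)\Ent\phi$. For $q=2$ the condition $\mu>1$ always holds.
\end{itemize}
\end{lemma}

For $q=2$, part (c) is the infinitesimal form of the known contraction coefficient, in the sense of~\cite{AG}, of a BSC with biased input. The reduction below to distributions with one large entry is familiar from the mean-field Potts model; compare~\cite{GP}.

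\begin{proof}
By homogeneity we may assume throughout that $Q=\phi P$ is a probability distribution. Expanding $B$ gives
\begin{equation}
\calE(\phi)=\Ent\phi+\E_U(\phi-1-\ln\phi),\label{eq:expand}
\end{equation}
which proves (a). Part (b) follows from the two identities
\begin{align*}
\E_U\phi-1&=\bigl(P(0)-Q(0)\bigr)(1/b-1/a),\\
\Ent\phi+H(Q)-H(P)&=\sum_x\bigl(P(x)-Q(x)\bigr)\ln P(x)=\bigl(P(0)-Q(0)\bigr)L .
\end{align*}

For (c), combine (b) with (\ref{eq:expand}) to get
\[
\calE(\phi)-(1+\mu)\Ent\phi=\Gamma(Q)-\Gamma(P),\qquad \Gamma(Q)=\mu H(Q)-\E_U\ln Q .
\]
We show that $P$ minimizes $\Gamma$. In terms of $r(x)=qQ(x)$, the function $\Gamma$ is a constant plus $\E_U\chi(r)$, where
\[
\chi(r)=-\ln r-\mu r\ln r,\qquad \chi''(r)=\frac{1-\mu r}{r^2}.
\]
Since $\Gamma$ tends to infinity at the boundary of the simplex, it has an interior minimizer. There $\chi'(r(x))$ does not depend on $x$.

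Two entries of the minimizing $r$ cannot both exceed $1/\mu$, because $\Gamma$ would be strictly concave under small transfers of mass between them. The largest entry is at least $1>1/\mu$, so exactly one entry exceeds $1/\mu$. The others are equal, since $\chi'$ is strictly increasing on $(0,1/\mu]$. Thus the minimizer is a translate of $P_{s'}$ for some $0<s'<1$.

Equality of $\chi'$ at the two values of $r$ now says that $\mu(s')=\mu(s)$. The representation
\[
\mu(s)=\int_0^1a^{-\zeta}\,b^{\zeta-1}\,d\zeta
\]
has a log-convex integrand, so $\mu$ is convex on $[0,1)$, with $\mu(0)=1$. It therefore takes each value greater than $1$ at most once. Hence $s'=s$. As $\Gamma$ is invariant under translation, $P$ is a minimizer.

Finally, for $q=2$ we have $\mu=s/[(1-s^2)\artanh s]$, which exceeds $1$ by comparison of power series.
\end{proof}

\subsection{Symmetric channels -- combining the symbols}

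We now prove (\ref{eq:goal}). If $\mu>1$, then Lemma~\ref{lem:one}(c) and (\ref{eq:sub}) give
\[
\sum_j\calE_j\ge(1+\mu)\sum_j\E\Ent_jF\ge(1+\mu)\Delta_i .
\]
This already settles the BSC.

Suppose that $\mu\le1$. We treat position $i$ separately. Let $\phi(x)=\E[F\,|\,\xi_i=x]$ and $Q=\phi P$. For the other positions, use Lemma~\ref{lem:one}(a) and apply (\ref{eq:sub}) conditionally on $\xi_i$. Since $\Delta_i-\Ent\phi$ is the mean conditional entropy functional of $F$, it is nonnegative, and
\[
\sum_{j\ne i}\calE_j\ge\Delta_i-\Ent\phi\ge\mu(\Delta_i-\Ent\phi).
\]
The definition of $F$ gives $\sum_y\ln F(\xi+ye_i)=0$. Expanding $B$ and using Lemma~\ref{lem:one}(b), we obtain
\[
\calE_i=\Delta_i+\E_U\phi-1=\Delta_i+\mu\bigl[\Ent\phi+H(Q)-H(P)\bigr].
\]
Adding the last two displays shows that (\ref{eq:goal}) follows from $H(Q)\ge H(P)$. For this it suffices that $Q(x)\ge b/q$ for all $x$. Indeed, $Q$ is then of the form $(1-s)U+sQ'$ for a distribution $Q'$, so it is a mixture of translates of $P$.

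Shifting one symbol changes the probability of a noise vector by a factor of at least $b/a$. Thus $F\ge b/a$, and $Q(0)\ge b/q$.

For the other symbols, let $\ell(x)=\E[\ln f(J)\,|\,\xi_i=x]$, so that
\[
\E[\ln F\,|\,\xi_i=x]=\ell(x-1)-\ell(x).
\]
By (\ref{eq:scal}) and the scalar invariance of the noise, $\ell(x)=\ell(1)$ for all $x\ne0$. Averaging over $P$ gives $s[\ell(1)-\ell(0)]=\E\ln F\le\ln\E F=0$, so $\ell(0)\ge\ell(1)$. For $x\ne0$, Jensen's inequality now yields
\[
\ln\phi(x)\ge\ell(x-1)-\ell(x)\ge0 ,
\]
and hence $Q(x)\ge b/q$. This proves Theorem~\ref{thm:mono} for family (S).\qed

\subsection{Gaussian channel -- averaging over the local field}

In this subsection we write bits as spins, so that $V$ is a subgroup of $\{\pm1\}^N$. Fix a position $i$. Let $z$ be the conditional mean of the spin $X_i$ given the other outputs $Y_{\setminus i}$, at parameter $s$. For $s,\beta>0$ define
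\[
\kappa(s,\beta)=\frac{\E\,[z\artanh(z\tanh\beta)]}{\beta}\in[0,1].
\]
We shall express $1-g_i^V$ as an average of $\kappa$ over $\beta$.

\begin{lemma}\label{lem:kappa}
The function $\kappa$ does not increase when $\beta$ is increased or $V$ is enlarged. If $0<s'<s$ and $\beta'=\beta\sqrt{s'/s}$, then $\kappa(s',\beta')\le\kappa(s,\beta)$.
\end{lemma}

\begin{proof}
The function $z\artanh(z\tanh\beta)$ vanishes at $\beta=0$. Its derivative $z^2/[1+(1-z^2)\sinh^2\beta]$ is nonincreasing, which gives the monotonicity in $\beta$.

For the other claims, send position $i$ through a BSC of correlation $\tanh\beta$, and keep the Gaussian channels at the other positions. Let $\Pi$ be the law of the $N$ outputs, and $\tilde\Pi$ its image under reversal of output $i$. Given $Y_{\setminus i}$, output $i$ is a spin with mean $z\tanh\beta$. Therefore
\begin{equation}
\Delta(s,\beta):=D(\tilde\Pi\,\|\,\Pi)=2\beta\tanh\beta\cdot\kappa(s,\beta).\label{eq:hybrid}
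\end{equation}
Let $\Pi^+=\bigotimes_j\Pi^+_j$ be the output law for the all-plus word, and let $A$ be the kernel that multiplies the outputs by a uniform element of $V$. Then $\Pi=A\Pi^+$. Enlarging $V$ applies one further kernel of this kind to both $\Pi$ and $\tilde\Pi$, so it cannot increase $\kappa$.

Let $T=\bigotimes_jT_j$ degrade the system from $(s,\beta)$ to $(s',\beta')$. The kernel $T_i$ is a BSC. For $j\ne i$, the kernel $T_j$ multiplies by $\sqrt{s'/s}$ and adds Gaussian noise of variance $1-s'/s$. All these kernels commute with sign changes. Put
\[
\eta=\frac{\beta'\tanh\beta'}{\beta\tanh\beta}\ \ge\ \Bigl(\frac{\beta'}{\beta}\Bigr)^2=\frac{s'}{s}.
\]
For every $j$ and every distribution $Q_j$,
\[
D(T_jQ_j\,\|\,T_j\Pi_j^+)\le\eta\,D(Q_j\,\|\,\Pi_j^+).
\]
For $j=i$, the relative entropy of two laws $Q,P$ under the binary noise flow decreases at rate $\calE(Q/P)$. The claim follows by integrating Lemma~\ref{lem:one}(c) and using (\ref{eq:rate}), with $\Delta_*=2\beta\tanh\beta$. For $j\ne i$, subtracting the reference means turns $T_j$ into the Ornstein--Uhlenbeck kernel of correlation $\sqrt{s'/s}$. By the Gaussian logarithmic Sobolev inequality, this kernel contracts relative entropy with respect to the standard Gaussian by the factor $s'/s$~\cite[chapter 5]{BGL}.

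The bound tensorizes, as in~\cite{AG}. If $Y$ has any law $Q$ and $Y'$ is its image under $T$, the chain rule and convexity give
\begin{align*}
D(TQ\,\|\,T\Pi^+)&\le\sum_j\E\,D\bigl(\mathrm{Law}(Y'_j|Y_1,\dots,Y_{j-1})\,\|\,T_j\Pi_j^+\bigr)\\
&\le\eta\,D(Q\,\|\,\Pi^+).
\end{align*}

Now let $F=d\tilde\Pi/d\Pi$. This function is invariant under $V$. Hence $Q=F\Pi^+$ is a probability distribution with $AQ=\tilde\Pi$ and $D(Q\|\Pi^+)=\Delta(s,\beta)$. Since $A$ and $T$ commute,
\[
\Delta(s',\beta')=D(ATQ\,\|\,AT\Pi^+)\le D(TQ\,\|\,T\Pi^+)\le\eta\,\Delta(s,\beta).
\]
By (\ref{eq:hybrid}), this is the last claim.
\end{proof}

We return to the Gaussian channel at every position. The information $I_V$ is a smooth function of the $N$ positive signal-to-noise ratios. We compute its partial derivative in $\sigma=w_is$, with the others fixed.

The modulus $h=\sqrt\sigma\,|Y_i|$ of the local field is independent of $(X,Y_{\setminus i})$. It is the modulus of a Gaussian with mean and variance $\sigma$. Given $h$, the sign of $Y_i$ is the output of a BSC of correlation $\tanh h$. The chain rule gives
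\begin{align*}
I_V-I(X;Y_{\setminus i})&=\E\bigl[C(\tanh h)-C(|z|\tanh h)\bigr]\\
&=\int_0^\infty\Pr(h>\beta)\,\beta\sech^2\!\beta\,\bigl[1-\kappa(s,\beta)\bigr]\,d\beta .
\end{align*}
Neither $I(X;Y_{\setminus i})$ nor $\kappa$ depends on the channel at position $i$. The same integral with $\kappa=0$ equals $c(\sigma)$. Direct differentiation gives
\[
\partial_\sigma\Pr(h>\beta)=\frac{e^{-\sigma/2-\beta^2/(2\sigma)}}{\sqrt{2\pi\sigma^3}}\,(\beta\cosh\beta+\sigma\sinh\beta)>0 .
\]
Substituting $\beta=x\sqrt\sigma$, we obtain (\ref{eq:gexit}) with
\begin{equation}
1-g_i^V(s)=\int_0^\infty\kappa(s,x\sqrt\sigma)\,\nu_\sigma(x)\,dx ,\label{eq:mix}
\end{equation}
where $\nu_\sigma$ is the probability density
\[
\nu_\sigma(x)\propto x^2e^{-x^2/2}\sech(x\sqrt\sigma)\,\bigl[1+\sigma\tau(x\sqrt\sigma)\bigr],\qquad\tau(\beta)=\frac{\tanh\beta}{\beta}.
\]
In particular $g_i^V$ lies in $[0,1]$, and it is monotone in $V$ by Lemma~\ref{lem:kappa}.

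Up to a term that does not depend on $x$,
\[
2\sigma\,\partial_\sigma\ln\nu_\sigma(x)=-\beta\tanh\beta+\frac{\sigma\tau(\beta)}{1+\sigma\tau(\beta)}\Bigl(1+\frac{2\beta}{\sinh2\beta}\Bigr),\qquad\beta=x\sqrt\sigma .
\]
The first term decreases in $\beta$, and the second is a product of positive decreasing functions. So for $\sigma'<\sigma$ the ratio $\nu_\sigma/\nu_{\sigma'}$ decreases in $x$. Every bounded nonincreasing function thus has at least as large a mean under $\nu_\sigma$ as under $\nu_{\sigma'}$.

Take $s'<s$ and $\sigma'=w_is'$. Applying Lemma~\ref{lem:kappa}, and then this comparison, gives
\[
\int\kappa(s,x\sqrt\sigma)\,\nu_\sigma\,dx\ \ge\int\kappa(s',x\sqrt{\sigma'})\,\nu_\sigma\,dx\ \ge\int\kappa(s',x\sqrt{\sigma'})\,\nu_{\sigma'}\,dx .
\]
By (\ref{eq:mix}), $g_i^V(s)\le g_i^V(s')$. This completes the proof of Theorem~\ref{thm:mono}.\qed

\section{Results}

\subsection{The capacity region of linear codes}

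Theorem~\ref{thm:mono} lets us divide each position of a linearly combined code among the receivers. In case (S), put $v_k=L(s_k)^2$ if $s_k<1$, and $v_k=0$ if $s_k=1$. In case (G), put $v_k=4s_k$.

\begin{theorem}\label{thm:main}
Consider a linearly combined code of length $N$ on a broadcast channel of type (S) or (G). Suppose that each receiver decodes its message correctly with probability at least $\delta>0$. Then there are numbers $\alpha_{jk}\ge0$, with $\sum_k\alpha_{jk}\le1$ for every $j$, such that
\begin{equation}
NR_k\le\sum_{j=1}^N\alpha_{jk}\,c(w_js_k)+\sqrt{\frac{2Nv_k}{\delta}}+\ln\frac2\delta\qquad(1\le k\le K).\label{eq:finite}
\end{equation}
Consequently, the capacity region of linear codes, and that of linearly combined codes, is the timesharing region: (\ref{eq:TS}) with equal powers, and (\ref{eq:TSP}) with freely chosen powers. If the rates converge to a point outside this region as $N\to\infty$, the smallest of the $K$ success probabilities tends to zero.
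\end{theorem}

\begin{proof}
Let $V_0=\{0\}$ and $V_K=\F_q^N$. For $0<k<K$, let $V_k$ be the span of the columns of $G_1,\dots,G_k$. Define
\[
\lambda_j^V(s)=\frac1{c(w_js)}\int_0^sg_j^V(s')\,dc(w_js').
\]
By Theorem~\ref{thm:mono}, $\lambda_j^V(s)$ lies in $[0,1]$, is nondecreasing in $V$ and is nonincreasing in $s$. Also $I_V(s)=\sum_j\lambda_j^V(s)\,c(w_js)$. Put
\[
\alpha_{jk}=\lambda_j^{V_k}(s_k)-\lambda_j^{V_{k-1}}(s_k)\ge0 .
\]
Since $s_{k+1}\le s_k$,
\[
\sum_k\alpha_{jk}=\lambda_j^{V_K}(s_K)-\lambda_j^{V_0}(s_1)-\sum_{k<K}\bigl[\lambda_j^{V_k}(s_{k+1})-\lambda_j^{V_k}(s_k)\bigr]\le1 .
\]
The sum in (\ref{eq:finite}) equals $I_{V_k}(s_k)-I_{V_{k-1}}(s_k)$.

We compare this difference with $NR_k$ by the information-density method~\cite{VH}. Given $m_k,\dots,m_K$, the codeword is uniform on a coset of $V_{k-1}$. This coset lies in a coset of $V_k$ that does not depend on $m_k$. Let $p$ and $p'$ be the output densities at receiver $k$ for uniform inputs on these two cosets, and let $\iota=\ln[p(Y^{(k)})/p'(Y^{(k)})]$.

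Both cosets contain the transmitted word. By the symmetry of the channel, $\iota$ has the law of
\[
\ln p_{V_{k-1}}(Y^0)-\ln p_{V_k}(Y^0),
\]
where $p_V$ is the output density for a uniform input on $V$, and $Y^0$ is the output for the zero word. Since $p_V$ is invariant under $V$, the mean of $-\ln p_V(Y^0)$ is the entropy of $p_V$. Hence $\E\iota=I_{V_k}(s_k)-I_{V_{k-1}}(s_k)$.

The variance of $\iota$ is at most $Nv_k$. In case (S) with $s_k<1$, changing one noise symbol changes $\iota$ by at most $2L(s_k)$, and the Efron--Stein inequality applies. For $s_k=1$, the variable $\iota$ is constant. In case (G), the derivative of $\iota$ in $\xi_j$ has modulus at most $2\sqrt{w_js_k}$, and the Gaussian Poincar\'e inequality applies. Both inequalities are in~\cite[chapter 3]{BLM}.

On the event $\iota\le NR_k-\ln(2/\delta)$ we have $p\le\frac\delta2e^{NR_k}p'$. The decoding sets are disjoint and $p'$ does not depend on $m_k$. So the probability that this event occurs and $m_k$ is decoded correctly is at most $\delta/2$. It follows that
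\[
\Pr\bigl[\iota>NR_k-\ln(2/\delta)\bigr]\ge\delta/2,
\]
and Chebyshev's inequality gives (\ref{eq:finite}).

Finally, define $\alpha_k$ and $\omega_k$ by $N\alpha_k=\sum_j\alpha_{jk}$ and $N\alpha_k\omega_k=\sum_j\alpha_{jk}w_j$. With equal powers, (\ref{eq:finite}) gives (\ref{eq:TS}) up to $O(N^{-1/2})$ for each fixed $\delta$. In case (G), the function $c$ is concave~\cite{GSV}, so Jensen's inequality gives (\ref{eq:TSP}) with the same error. Achievability was noted in section 2.
\end{proof}

The theorem applies in particular to the LDPC codes of~\cite{NMSK}, for every choice of connectivities and with no assumption of replica symmetry. Theorem~\ref{thm:mono} also determines how a long linear code can behave across all noise levels at once.

\begin{corollary}
Consider family (S) or (G) with equal powers, and regard $I_V$ as a function of $c\in[0,\ln q)$. A function $\psi$ is the pointwise limit of $I_V/N$ along some sequence of linear codes if and only if it is concave and nondecreasing and satisfies $0\le\psi(c)\le c$.
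\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:mono}. Conversely, every such $\psi$ is an average of the functions $\min(c,r)$ with $0\le r\le\ln q$. Take linear codes of limiting rate $r$ that achieve the capacity $r$, using the trivial codes at the two endpoints. For these codes $I_V/N\to r$ when $c\ge r$. Concavity and the bound $I_V\le Nc$ then force $I_V/N\to c$ when $c<r$. Direct sums of such codes approximate any average.
\end{proof}

\subsection{Nearly linear codes}

A small departure from linearity can give only a small gain. Consider an arbitrary binary code for two receivers. Let $X'$ be the codeword obtained by keeping $m_2$ and redrawing $m_1$ independently. Define
\[
d=\frac1N\bigl[H(X+X'\,|\,m_2)-H(X\,|\,m_2)\bigr].
\]
This number vanishes for linearly combined codes.

\begin{theorem}\label{thm:robust}
On two BSCs with capacities $c_1\ge c_2>0$, every sequence of codes whose error probabilities tend to zero satisfies
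\[
\frac{R_1}{c_1}+\frac{R_2}{c_2}\le1+\frac{11\,d}{c_2}+o(1).
\]
\end{theorem}

\begin{proof}
Condition on a value of $m_2$. We use the entropic theorem of Gowers, Green, Manners and Tao~\cite[Theorem 1.8]{GGMT}, applied to two copies of $X$. It provides a subspace $V\subseteq\F_2^N$ such that, for $S$ uniform on $V$ and independent of $X$, the nonnegative numbers
\[
d_1=H(X+S)-H(S),\qquad d_2=H(X+S)-H(X)
\]
satisfy $d_1+d_2\le11\,[H(X+X')-H(X)]$.

For independent noise $\xi$,
\[
H(X+\xi)-H(S+\xi)\le I(X;X+S+\xi)\le I(X;X+S)=d_1 .
\]
In the same way $H(S+\xi)-H(X+\xi)\le d_2$. Thus
\[
I(X;Y^{(1)})\le I_V(s_1)+d_1,\qquad I(X;Y^{(2)})\ge I_V(s_2)-d_2 .
\]
Theorem~\ref{thm:mono} gives $I_V(s_1)/c_1\le I_V(s_2)/c_2$. Averaging over $m_2$ shows that the bracket in (\ref{eq:fano}) is at most $11Nd/c_2$.
\end{proof}

\subsection{Channels on which linear codes beat timesharing}

One might expect Theorem~\ref{thm:main} to follow from symmetry and degradation alone. It does not. We represent a binary-input symmetric channel as a BSC whose correlation $\theta\in[0,1]$ is drawn independently at each use and revealed to the receiver. The erasure channel is the case $\theta\in\{0,1\}$. Let $H_2$ denote the binary entropy in bits.

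\begin{theorem}\label{thm:other}
\leavevmode
\begin{itemize}
\item[(a)] Let receiver 1 have a binary erasure channel with erasure probability $0<\epsilon<1$, and receiver 2 a BSC with flip probability $0<p<1/2$. Linear codes achieve a rate pair outside the timesharing region if and only if
\[
4p(1-p)<\epsilon<H_2(p).
\]
\item[(b)] Let receiver 1 have correlation $1$ or $1/\sqrt2$, with equal probabilities. Let receiver 2 have the same channel followed by a BSC with flip probability $\epsilon$. For all sufficiently small $\epsilon>0$, linear codes achieve a rate pair outside the timesharing region of this degraded broadcast channel.
\end{itemize}
\end{theorem}

\begin{proof}
We start with a construction. Divide the word into blocks of length $n$. The parity of a uniform block has mutual information
\[
\Lambda_k=\E\,C(\theta_1\cdots\theta_n)
\]
with the outputs of receiver $k$, where the $\theta_j$ are that receiver's correlations. By the chain rule, a uniform block of even parity has mutual information $nc_k-\Lambda_k$ with those outputs.

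Encode $m_2$ by a random linear code, and place its bits in the first positions of the blocks. Encode $m_1$ by a random linear map into the space of words whose blocks all have even parity. Transmit the sum.

Each receiver can flip its outputs according to an independent uniform word with even blocks. This removes all dependence on $m_1$, and leaves a memoryless symmetric channel of capacity $\Lambda_k$ for the code of $m_2$. Both receivers decode $m_2$ in this way. Receiver 1 then subtracts its contribution from the original outputs and decodes $m_1$. The random coding theorem for linear codes~\cite[chapter 6]{Gallager} shows that the scheme approaches
\[
nR_1=nc_1-\Lambda_1,\qquad nR_2=\min(\Lambda_1,\Lambda_2).
\]
This pair is outside the timesharing region if
\begin{equation}
c_1>c_2\qquad\mbox{and}\qquad\Lambda_2/c_2>\Lambda_1/c_1>0 .\label{eq:crit}
\end{equation}

In case (a), we have $\Lambda_1=(1-\epsilon)^n\ln2$ and $\Lambda_2\ge(1-2p)^{2n}/2$. In the stated interval, $c_1>c_2$ and $1-\epsilon<(1-2p)^2$. So (\ref{eq:crit}) holds for large $n$.

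For the converse in (a), fix a linear code. Let $\rho(\epsilon)$ be its mutual information on the erasure channel divided by the capacity, and let $\rho_{\rm BSC}$ be the same ratio on the BSC. Erez, Ordentlich and Shamai~\cite[Lemma 1, Theorem 1 and Corollary 1]{EOS} show that $\rho$ is nondecreasing and that
\[
\rho\bigl(4p(1-p)\bigr)\le\rho_{\rm BSC}\le\rho\bigl(H_2(p)\bigr).
\]
If $\epsilon\le4p(1-p)$, the bracket in (\ref{eq:fano}) is therefore nonpositive. If $\epsilon\ge H_2(p)$, it is nonpositive after the two receivers are interchanged.

In case (b), the extra noise multiplies every correlation by $1-2\epsilon$, so $c_1>c_2$. The function $C$ is smooth on $[0,1)$, while $C(1)-C(1-2\epsilon)=\epsilon\ln(1/\epsilon)+O(\epsilon)$. For fixed $n$, this gives
\[
c_1-c_2=\tfrac12\,\epsilon\ln\frac1\epsilon+O(\epsilon),\qquad\Lambda_1-\Lambda_2=n2^{-n}\epsilon\ln\frac1\epsilon+O(\epsilon).
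\]
Hence (\ref{eq:crit}) holds for small $\epsilon$ provided that $n2^{-n}/\Lambda_1<1/(2c_1)$. Since $\Lambda_1\ge\frac12(3/4)^n$, the choice $n=8$ gives
\[
\frac{n2^{-n}}{\Lambda_1}\le16\Bigl(\frac23\Bigr)^8<0.63<\frac1{2\ln2}\le\frac1{2c_1}.\qedhere
\]
\end{proof}

\section{Summary and Conclusion}

For independent uniform messages on $q$-ary symmetric and binary-input Gaussian broadcast channels, linear codes achieve the timesharing region and no more. The limit found in~\cite{NMSK} for one LDPC ensemble is thus a consequence of linearity itself, and no change of the check matrix or the decoder can remove it.

The reason lies in the shape of the clouds, as the discussion in~\cite{NMSK} suggested. Superposition gains when a cloud uses a larger fraction of the capacity of the strong channel than of the weak one. Biased independent bits do this, because their information is convex in the capacity. The information of a subspace is concave, and the best that it can do is to follow a straight line, as timesharing does. On the binary symmetric broadcast channel one component code may be linear at no cost~\cite{BP}, and Theorem~\ref{thm:main} shows that this must be the code of the weak receiver. By Theorem~\ref{thm:robust}, a fixed gain requires that adding two independent words of a cloud raise the entropy by an amount proportional to $N$.

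Our bounds concern encoders that are linear over the input field. They do not apply to schemes that first shape a message into biased symbols, or that add signals over the real numbers. For the channels of Theorem~\ref{thm:other} on which linear codes beat timesharing, we have not determined the capacity region of linear codes. That problem remains open.

\end{document}
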